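# NEAREST SOLUTIONS AND COMPLETE SOLUTION SETS OF ACCRETIVE INCLUSION PROBLEMS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anchored forward-backward methods converge to a sunny nonexpansive retraction of the anchor, which outside Hilbert spaces need not be the nearest solution. For every real uniformly convex and uniformly smooth space, we determine the best factor within which the distance to the solution set can be matched by a point of small residual. The methods allowed are deterministic or randomized, with step sizes and number of evaluations bounded in terms of the tolerance. The factor is 1 exactly when an ultrapower of the space has Opial's property. In infinite-dimensional $L^p$ it is Franchetti's constant, and the sunny retraction attains it. In real $\ell_p^d$, $1<p<\infty$, $p\ne2$, a deterministic method needs a number of evaluations at least proportional to $d$ to improve on this constant. In the other direction, using nonexpansive viscosity mappings, we describe all the solutions in a cube, up to residual $\varepsilon$, with a number of evaluations polynomial in $d/\varepsilon$. For $p=2$ this task takes exponentially many deterministic evaluations.

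2020 *Mathematics Subject Classification.* 47H06, 47H09, 47J25, 46B20, 68Q25.

*Key words and phrases.* Accretive operator, forward-backward splitting, minimum-norm solution, viscosity method, Opial's property, oracle complexity.

## 1. Introduction

Let $E$ be a real uniformly convex and uniformly smooth Banach space, let $A:E\to2^E$ be m-accretive, and let $B:E\to E$ be accretive and Lipschitz continuous. We study the set $\Omega$ of solutions of

$$0\in Ax+Bx. \tag{1.1}$$

When there are many solutions, one usually wants a particular one, such as the solution nearest to a given point $u$ or a minimizer of a convex function over $\Omega$.

The basic tool for (1.1) is forward-backward splitting; see Lions and Mercier [15]. In a Hilbert space, its version with anchor $u$ converges to the nearest solution. López et al. [16], Cholamjiak [4] and Shehu and Cai [24] developed anchored and viscosity versions in Banach spaces. Luo [17] studied the schemes

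$$x_{n+1}=\alpha_nTx_n+(1-\alpha_n)J^A_{r_n}(x_n-r_nBx_n), \tag{1.2}$$

$$x_{n+1}=\alpha_nu+\lambda_nx_n+\delta_nJ^A_{r_n}(x_n-r_nBx_n), \tag{1.3}$$

where $B$ is inverse strongly accretive and the viscosity mapping $T$ is merely nonexpansive. The condition $\beta^*(t)\le ct$ imposed there amounts to 2-uniform smoothness [25], and we do not assume it.

As in Reich's theorem [22], the limit of (1.3) is $Qu$, where $Q$ is the sunny nonexpansive retraction onto $\Omega$. Thus convergence survives the passage to Banach spaces, but the optimality of the limit is lost. For nonexpansive mappings, Matsushita and Takahashi [18] do obtain the nearest fixed point. However, each of their steps uses the closed convex hull of a whole sublevel set of the residual.

Much is known about the cost of finding *some* approximate fixed point of a nonexpansive mapping. There are bounds independent of the space [5], and polynomial bounds in $\ell_p^d$ [6, 8, 11]. We know of no corresponding results for selecting a good solution. We prove the following, counting only evaluations of $B$ and of resolvents of $A$, and measuring feasibility by the residual.

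1. With a bounded number of evaluations and bounded step sizes, the best approximation factor for the nearest solution is a geometric constant $\theta(E)\in[1,2]$, even for randomized methods. It equals 1 if and only if an ultrapower of $E$ has Opial's property (Theorems 3.1 and 3.2).

2. For infinite-dimensional $L^p$, $1<p<\infty$, and $p'=p/(p-1)$, this constant is
$$\Lambda_p=\max_{0\le s\le1}\big(s^{p-1}+(1-s)^{p-1}\big)^{1/p}\big(s^{p'-1}+(1-s)^{p'-1}\big)^{1/p'},$$
and $Qu$ attains it. In $\ell_p^d$, any smaller factor costs a deterministic method at least order $d$ evaluations (Theorem 3.3).

3. In real $\ell_p^d$, $1<p<\infty$, $p\ne2$, a Lipschitz convex function can be minimized over the solutions in a cube with $O(d^5\log^5(d/\varepsilon))$ evaluations. Moreover, $(d/\varepsilon)^{O(1)}$ evaluations produce a polytope which contains all these solutions and only points of residual at most $\varepsilon$ (Theorem 3.5).

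The last assertion fails for $p=2$ (Example 4.3). So among the spaces $\ell_p^d$, $1<p<\infty$, the Euclidean one is the easiest for finding the nearest solution and the hardest for finding all solutions. The third result uses a regularized form of (1.2) in which $T$ prescribes two coordinates. When $T$ is incompatible with the inclusion, the viscosity term yields a linear inequality valid for all solutions in the cube.

Several ingredients come from earlier work. The number $\Lambda_p$ is Franchetti's norm of a minimal projection onto a hyperplane of $L^p[0,1]$ [9]. The weighted means used below are minimal points in the sense of Beauzamy and Maurey [3]. The qualitative description of nonexpansive retracts of $\ell_p$ by inequalities in two variables goes back to Davis and Enflo [7]. We need a quantitative version for approximate solutions, and obtain it from a fast approximation of the median and the majority argument of Baker and Pixley [1]. Nonexpansive viscosity terms appear in [19]. The adversary technique and the centre-of-gravity method are classical [20].

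Section 2 contains the definitions and lemmas, Section 3 the theorems, and Section 4 three examples.

## 2. Preliminaries

Throughout, $E\neq\{0\}$ is real, uniformly convex and uniformly smooth, with normalized duality mapping $j$. Its moduli of convexity and smoothness satisfy $\delta_E(t)>0$ for $t>0$ and $\rho_E(t)=o(t)$ as $t\to0$. The same holds for $E^*$. We use two standard consequences of their definitions:

$$\|x\|,\|y\|\le R\ \Longrightarrow\ \Big\|\frac{x+y}2\Big\|\le R-R\,\delta_E\Big(\frac{\|x-y\|}R\Big), \tag{2.1}$$

$$\|x+h\|\ge\|x\|>0\ \Longrightarrow\ \|x-h\|\le\|x\|+2\|x\|\,\rho_E\Big(\frac{\|h\|}{\|x\|}\Big). \tag{2.2}$$

For $L^p$ spaces, $\delta(t)\ge c_pt^{\max\{p,2\}}$ with $0<c_p\le1$, and $\rho(t)\le C_pt^{\min\{p,2\}}$; see [14]. In these spaces $j(x)$ is a positive multiple of $\varphi(x)$, where $\varphi(s)=|s|^{p-1}\operatorname{sgn}s$ acts pointwise. The letter $C$ denotes constants depending only on $p$.

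For a subspace $F$, write $v\perp F$ if $\|v\|\le\|v-y\|$ for all $y\in F$. Equivalently, $j(v)$ vanishes on $F$.

An operator $A$ is *accretive* if $\langle a-a',j(x-x')\rangle\ge0$ for $a\in Ax$ and $a'\in Ax'$. It is *m-accretive* if, in addition, its nonexpansive resolvents $J_r^A=(I+rA)^{-1}$, $r>0$, are defined on all of $E$. If $S:E\to E$ is nonexpansive, then $I-S$ is m-accretive.

**Lemma 2.1.** *Let $A$ be m-accretive and let $B:E\to E$ be accretive and $L$-Lipschitz. Let $u\in E$ and $\beta>0$, and choose $0<r\le\min\{1,1/\beta\}$ with $4\rho_E(rL)\le r\beta$. Then*

$$\Phi(x)=J^A_{r/(1+r\beta)}\Big(\frac{x-rBx+r\beta u}{1+r\beta}\Big) \tag{2.3}$$

*is a contraction with constant $1-r\beta/4$. The operator $A+B$ is m-accretive, and the fixed point of $\Phi$ is $J^{A+B}_{1/\beta}u$.*

*Proof.* By accretivity and (2.2), $I-rB$ has Lipschitz constant at most $1+2\rho_E(rL)\le1+r\beta/2$. Also $(1+r\beta/2)/(1+r\beta)\le1-r\beta/4$. Finally, $\Phi(x)=x$ means $\beta(u-x)\in Ax+Bx$. Since $u$ and $\beta$ are arbitrary, $A+B$ is m-accretive. □

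After a translation and rescalings, we may take $u=0$ and normalize the data as follows.

**Definition 2.2.** A *problem* is a pair $(A,B)$, with $A$ m-accretive and $B:E\to E$ accretive and 1-Lipschitz, whose solution set satisfies $\operatorname{dist}(0,\Omega)\le1$. Put

$$G=A+B,\qquad \operatorname{res}(x)=\|x-J_1^Gx\|.$$

(i) An *evaluation* at $(y,r)$ returns $J_r^Ay$ and $By$.

(ii) A *deterministic method* makes at most $n$ evaluations, with $0<r\le\bar r$, and then gives an output. Each choice may depend arbitrarily on the earlier answers. The finite bounds $n$ and $\bar r$ do not depend on the problem. A *randomized method* is a measurable method which also uses a random seed.

(iii) A number $\lambda\ge1$ is *attainable* if, for every $\varepsilon>0$, some method returns for every problem a point $x$ with

$$\operatorname{res}(x)\le\varepsilon,\qquad \|x\|\le\lambda\operatorname{dist}(0,\Omega)+\varepsilon. \tag{2.4}$$

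A randomized method must do so with probability at least $2/3$ on each problem.

The function $\operatorname{res}$ is 2-Lipschitz and vanishes exactly on the closed convex set $\Omega$. It satisfies $\operatorname{res}(x)\le\|g\|$ for $g\in Gx$.

Inverse strongly accretive mappings are Lipschitz, so they are covered. So is the common solution problem of [17]: if $(A+B)^{-1}(0)\cap\operatorname{Fix}(T)$ is nonempty, then by strict convexity it is the zero set of $A+(B+I-T)$. All our lower bounds use $B=0$.

**Definition 2.3.** For $n\ge1$, put

$$\theta_n(E)=\sup_{\|q\|=1}\ \inf_{\dim F\le n}\ \sup_{v\perp F}\frac1{\|q+v\|},\qquad \theta(E)=\inf_n\theta_n(E).$$

The choices $v=0$ and $F=\mathbb Rq$ show that $1\le\theta_n(E)\le2$.

**Lemma 2.4** ([11])**.** *Let $\Phi:[0,1]^d\to[0,1]^d$ be a contraction with constant $\kappa<1$ in the $\ell_p$ norm. A point $x$ with $\|x-\Phi x\|_p\le\xi$ can be found deterministically from $O\big(d^2(\log\frac1\xi+\log\frac1{1-\kappa})\big)$ values of $\Phi$.*

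**Lemma 2.5** ([10])**.** *A half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume.*

Hölder's inequality gives $\Lambda_p\ge1$, with equality only for $p=2$. We need the following form of this constant.

**Lemma 2.6.** *Let $1<p<\infty$ and $\Psi(w)=|1+\varphi^{-1}(w)|^p$. There is $c>0$ such that*

$$\Psi(w)\ge\Lambda_p^{-p}+cw\qquad(w\in\mathbb R). \tag{2.5}$$

*If $p\ne2$, equality holds at two points $w_-<0<w_+$.*

*Proof.* The convex envelope of $\Psi$ at 0 is the infimum of $t\Psi(w_1)+(1-t)\Psi(w_2)$ subject to $tw_1+(1-t)w_2=0$ and $0<t<1$. Fix $t$, and put $a=t^{p'-1}$ and $b=(1-t)^{p'-1}$. The admissible pairs are $w_1=\varphi(sb)$, $w_2=\varphi(-sa)$, $s\in\mathbb R$. So we must minimize $(t|X|^p+(1-t)|Y|^p)^{1/p}$ on the line $aX+bY=a+b$.

By Hölder's inequality and $a^{p-1}+b^{p-1}=1$, the reciprocal of this minimum is

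$$\frac{(a^{p-1}+b^{p-1})^{1/p}(a^{p'-1}+b^{p'-1})^{1/p'}}{a+b}.$$

This expression is homogeneous of degree zero, and its maximum over $t$ is $\Lambda_p$. Thus the envelope equals $\Lambda_p^{-p}$ at 0, and a supporting line gives (2.5). Taking $w=-1$ shows that $c>0$. If $p\ne2$, then $\Lambda_p^{-p}<\Psi(0)$. A minimizing pair therefore has opposite signs, and both its points lie on the supporting line. □

For a probability vector $\nu\in\mathbb R^3$, the *mean* $M_\nu(s_1,s_2,s_3)$ is the minimizer of $s\mapsto\sum_k\nu_k|s-s_k|^p$. It is the root of $\sum_k\nu_k\varphi(s-s_k)=0$. An *iterated mean* of depth 0 is one of the three variables. One of depth at most $h+1$ is $M_\nu(m_1,m_2,m_3)$, where the $m_k$ have depth at most $h$.

Iterated means are nondecreasing in each variable and commute with all affine maps of $\mathbb R$. Hence they are nonexpansive for the maximum norm, as is the median. We apply all these functions to vectors coordinatewise.

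**Lemma 2.7.** *Let $1<p<\infty$, $p\ne2$, and $0<\eta\le1/2$. There is an iterated mean $m$ of depth at most $C\log^2(1/\eta)$ such that*

$$|m(s_1,s_2,s_3)-\operatorname{med}(s_1,s_2,s_3)|\le\eta\,(\max_ks_k-\min_ks_k).$$

*Proof.* Let $e_1,e_2,e_3$ be the unit vectors of $\mathbb R^3$ and $\mathbf 1=(1,1,1)$. Suppose that $m(e_1,e_2,e_3)\le t\mathbf1$. If $a\le b$, two arguments are at most $a$, and the third is at most $b$, then monotonicity gives

$$m(s_1,s_2,s_3)\le a+t(b-a). \tag{2.6}$$

Since $m$ is odd, it suffices to achieve $t\le\eta$.

Step 1. We show that $t$ can be made arbitrarily small.

Let $K\subset[0,1]^3$ be the closure of the set of all points $m(e_1,e_2,e_3)$. It is closed under means. It is convex, because means with $\nu_3=0$ give all convex combinations of two points. It contains $t_0\mathbf1$, where $t_0=(1+2^{1/(p-1)})^{-1}$ comes from equal weights. Since $t_0\ne1/3$, the set $K$ has interior points.

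Suppose $0\notin K$. A convex body is the intersection of its supporting half-spaces at the boundary points where that half-space is unique [23, Theorem 18.8]. So there is such a point $x$, with a normal $a$, for which $\langle y,a\rangle\ge\langle x,a\rangle>0$ on $K$. Taking $y=e_i$ gives $a_i>0$.

The closure of the increasing union $\bigcup_{s>0}s(K-x)$ is the half-space $\{y:\langle y,a\rangle\ge0\}$, which is therefore closed under means. Rescaling the coordinates, so is $\{y:y_1+y_2+y_3\ge0\}$. This set contains the triple $e_i-\mathbf1/3$ and its negative. Hence it contains both points $\pm(t_0-1/3)\mathbf1$, which is impossible. Thus $0\in K$.

Step 2. We square the error.

Suppose $g=m(e_1,e_2,e_3)\le t\mathbf1$ with $t\le1/12$. By (2.6),

$$u_3=m(e_1,e_2,g)\le(2t,2t,t^2).$$

Define $u_1,u_2$ cyclically. Then

$$w_1=m(e_1,u_2,u_3)\le(3t,3t^2,3t^2).$$

Define $w_2,w_3$ cyclically. Then $m(w_1,w_2,w_3)\le6t^2\mathbf1$. So multiplying the depth by four replaces $6t$ by $(6t)^2$. Starting from Step 1, after $k$ rounds we have depth at most $C4^k$ and error at most $2^{-2^k}$. □

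## 3. Main results

### 3.1. The optimal factor

We first identify the attainable factors in a general space.

**Theorem 3.1.** *Let $E$ be a real uniformly convex and uniformly smooth Banach space. In the sense of Definition 2.2, the factor $\theta(E)$ is attainable by deterministic methods, and no smaller factor is attainable even by randomized methods.*

*Proof.* Step 1 gives the method, and Steps 2–5 give the lower bound.

Step 1. We attain $\theta(E)$.

Let $0<\varepsilon\le1$ and $\mu=\theta(E)+\varepsilon/2$. Choose $n$ with $\theta_n(E)<\mu$. By homogeneity, each $q\in E$ has a subspace $F(q)$ of dimension at most $n$ such that

$$\|q\|\le\mu\|q+v\|\quad\text{whenever }v\perp F(q). \tag{3.1}$$

Put

$$\kappa=\frac{\varepsilon}{12}\delta_E\Big(\frac{\varepsilon}{12}\Big),\quad \xi=\frac\kappa4,\quad K=\Big\lfloor\frac4\kappa\Big\rfloor+1,\quad M=2+5K,\quad t=\frac{4M}\varepsilon.$$

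Let $z$ be the solution of least norm. If $\|y-z\|\le M$, then $\|y-J_t^Gy\|\le2M$. So a fixed number of steps of (2.3), started at $y$, gives a point $\widetilde Jy$ within $\xi$ of $J_t^Gy$. It satisfies

$$\|\widetilde Jy-z\|\le\|y-z\|+\xi,\qquad \operatorname{res}(\widetilde Jy)\le2\xi+2M/t\le\varepsilon.$$

Choose a $\xi$-net $N(q)$ in the ball of radius 4 of $F(q)$, with at most $(1+8/\xi)^n$ points. Compute

$$X_0=\{\widetilde J0\},\qquad X_{k+1}=\{\widetilde J(q+y):q\in X_k,\ y\in N(q)\}\quad(k<K),$$

and return a point of least norm in $\bigcup_kX_k$. All arguments of $\widetilde J$ lie within $M$ of $z$, and the number of evaluations is bounded independently of the problem.

Suppose that every computed point satisfies $\|q\|>\mu\|z\|+\varepsilon/2$. Take $q\in X_k$, $k<K$, with $R=\|z-q\|\le2$. Let $y$ be the nearest point to $z-q$ in $F(q)$, and let $v=z-q-y$. Then $v\perp F(q)$, $\|v\|\le R$ and $\|y\|\le2R\le4$. By (3.1), $\|q\|\le\mu\|z-y\|$. Hence $\|y\|\ge\varepsilon/6$ and $R\ge\varepsilon/12$. Applying (2.1) to $v$ and $v+y$ gives

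$$\|v\|\le\|v+y/2\|\le R-\kappa.$$

Therefore $X_{k+1}$ contains a point within $R-\kappa/2$ of $z$. As $\|\widetilde J0-z\|\le2$, this cannot happen $K$ times. So the output satisfies (2.4) with $\lambda=\theta(E)$.

Step 2. We construct directions which are hard to detect.

From now on let $1\le\lambda<\mu<\theta(E)$. We claim that for every $\tau>0$ there are a unit vector $q$ and vectors $v_1,\dots,v_m$ such that, with $w_i=j(v_i)/\|v_i\|$,

$$\|q+v_i\|<\frac1\mu,\qquad \frac1m\sum_{i=1}^m|\langle y,w_i\rangle|\le\tau\|y\|\quad(y\in E). \tag{3.2}$$

Choose $M>0$ with $2s\rho_{E^*}(1/s)\le\tau/2$ for $s\ge M$, and take $m\ge2(M+1)/\tau$. Since $\theta_{2^m}(E)>\mu$, there is a unit vector $q$ such that every subspace $F$ of dimension at most $2^m$ admits $v\perp F$ with $\|q+v\|<1/\mu$.

Given $v_1,\dots,v_k$, take a norming unit vector for each sum $f=\sum_{i\le k}\pm w_i$. Let $F$ be the span of these vectors, and choose $v_{k+1}$ for this $F$. Then $\|f\pm w_{k+1}\|\ge\|f\|$. By (2.2) in $E^*$, we have $\|f\pm w_{k+1}\|\le\|f\|+\tau/2$ whenever $\|f\|\ge M$. Inductively,

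$$\Big\|\sum_{i\le m}\pm w_i\Big\|\le M+1+m\tau/2\le m\tau$$

for all signs. This proves (3.2).

Note that $c_0\le\|v_i\|\le2$, where $c_0=1-1/\mu$. Put $g(b)=c_0\delta_E(b/3)/2$ for $0<b\le1$. This is a positive nondecreasing function, and

$$\|h\|\ge b,\quad|\langle h,w_i\rangle|\le g(b)\|h\|\quad\Longrightarrow\quad\|v_i-h\|-\|v_i\|\ge g(b). \tag{3.3}$$

By convexity it suffices to check this for $\|h\|=b$. If the conclusion failed, (2.1) with $R=\|v_i\|+g(b)$ would give $\|v_i-h/2\|\le\|v_i\|-g(b)$. Testing against $w_i$ gives $\|v_i-h/2\|\ge\|v_i\|-g(b)/2$, a contradiction.

Step 3. We define two random problems.

Fix $\varepsilon>0$ with

$$\lambda(1/\mu+2\varepsilon)+\varepsilon<1-4\varepsilon. \tag{3.4}$$

Suppose that a randomized method with bounds $n$ and $\bar r$ achieves (2.4). We may assume that it makes exactly $n\ge1$ evaluations. Put $L=1+2\bar r$, $b_1=1$, and

$$a_k=\min\Big\{\varepsilon,\frac{b_k}{4n},\frac{g(b_k/2)}2\Big\},\qquad b_{k+1}=\frac{a_k}{60nL}\qquad(1\le k\le n).$$

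Then $\sum_{l\ge k}a_l\le2a_k\le b_k/2$. Apply Step 2 with $\tau=g(b_{n+1})/(10n)$.

Let $\omega_1,\dots,\omega_n$ be uniform on $[0,1]$ and let $i$ be uniform on $\{1,\dots,m\}$, independently of each other and of the seed. Define

$$q_k=q-\sum_{l\le k}\omega_la_lq,\qquad \chi_l(x)=\min\Big\{1,\Big(2-\frac{\|x-q_{l-1}\|}{b_l}\Big)_+\Big\},$$

$$S_kx=q-\sum_{l\le k}\chi_l(x)\omega_la_lq.$$

Each $S_k$ is nonexpansive and fixes $q_k$. Moreover,

$$S_nx=q_n+\psi(x)q,\qquad \psi=\sum_{l\le n}(1-\chi_l)\omega_la_l,$$

where $\psi$ is nonnegative and 1-Lipschitz.

Next put $D(x)=\|x-q_n-v_i\|-\|v_i\|$. Let $\Gamma(s)=q_n+sq$ for $s\ge0$, and $\Gamma(s)=q_n-sv_i/\|v_i\|$ for $s<0$. Define

$$S'x=\Gamma\big(\min\{\psi(x),D(x)\}\big).$$

This mapping is nonexpansive, fixes $q_n+v_i$, and agrees with $S_n$ wherever $D\ge\psi$. Both $(I-S_n,0)$ and $(I-S',0)$ are problems.

No point satisfies (2.4) for both. Indeed, for the first problem, $x'=J_1^Gx$ satisfies $x-S_nx'=2(x-x')$. The range of $S_n$ lies within $2\varepsilon$ of $q$, so (2.4) forces $\|x\|\ge1-4\varepsilon$. For the second problem, (2.4) forces $\|x\|\le\lambda(1/\mu+2\varepsilon)+\varepsilon$. These bounds are incompatible by (3.4).

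Step 4. We follow the method on the first problem.

Consider an auxiliary run in which the $k$-th query $(y_k,r_k)$ is answered by

$$x_k=J_{r_k}^{I-S_k}y_k.$$

Then $y_k$ depends only on the seed and $\omega_1,\dots,\omega_{k-1}$. Given these, $q_k$ is uniform on a segment of length $a_k$. So the event

$$\mathcal E=\{\|y_k-q_k\|\ge3Lb_{k+1}\text{ for all }k\le n\}$$

fails with probability at most $\sum_k6Lb_{k+1}/a_k=1/10$.

The identity $y_k-q_k=(1+r_k)(x_k-q_k)-r_k(S_kx_k-q_k)$ gives $\|y_k-q_k\|\le L\|x_k-q_k\|$. Also $\|q_l-q_k\|\le b_{k+1}$ for $l\ge k$. Thus, on $\mathcal E$,

$$\|x_k-q_l\|\ge2b_{k+1}\qquad(k\le l\le n). \tag{3.5}$$

It follows that $\chi_l(x_k)=0$ for $l>k$, so $S_nx_k=S_kx_k$. Hence on $\mathcal E$ the auxiliary run is the true run on the first problem.

Step 5. We show that the second problem usually gives the same run.

The vectors $x_k-q_n$ are independent of $i$. By (3.2) and Markov's inequality, with probability at least $9/10$,

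$$|\langle x_k-q_n,w_i\rangle|\le g(b_{n+1})\|x_k-q_n\|\qquad(k\le n).$$

Assume this and $\mathcal E$. By (3.3) and (3.5), $D(x_k)>0$. If $\psi(x_k)>0$, let $l$ be the first index with $\chi_l(x_k)<1$. Then

$$\|x_k-q_n\|\ge b_l-2a_l\ge b_l/2\ge b_{n+1},$$

and (3.3) gives $D(x_k)\ge g(b_l/2)\ge2a_l\ge\psi(x_k)$. In all cases $S'x_k=S_nx_k$, so $x_k$ is also the correct answer for the second problem.

The two outputs therefore coincide with probability at least $4/5$. Each fails (2.4) with probability at most $1/3$. Since $1/5+2/3<1$, some point satisfies (2.4) for both problems, contrary to Step 3. □

A space has *Opial's property* [21] if $x_k\rightharpoonup x$ and $y\ne x$ imply $\liminf\|x_k-x\|<\liminf\|x_k-y\|$. For ultrapowers we refer to [12].

**Theorem 3.2.** *Let $E$ be as in Theorem 3.1 and let $\mathcal U$ be a free ultrafilter on $\mathbb N$. The factor 1 is attainable if and only if $X=E_{\mathcal U}$ has Opial's property.*

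*Proof.* The space $X$ is uniformly convex and uniformly smooth. Consider the following condition.

(∗) There are a unit vector $q\in X$ and $\mu>1$ such that every finite-dimensional $F\subset X$ admits $v\perp F$ with $\|q+v\|\le1/\mu$.

Step 1. We show that (∗) is equivalent to $\theta(E)>1$.

If $\theta(E)>\mu>1$, choose unit vectors $q_N$ witnessing $\theta_N(E)>\mu$, and put $q=(q_N)$. Given $F$, represent a basis of it by sequences, and let $F_N$ be the span of their $N$-th terms. For $N\ge\dim F$, choose $v_N\perp F_N$ with $\|q_N+v_N\|<1/\mu$. Then $v=(v_N)$ verifies (∗).

Conversely, suppose that (∗) holds and that $\theta_n(E)<\mu'<\mu$ for some $n$. Represent $q$ by unit vectors $q_N$. Choose subspaces $F_N$ of dimension at most $n$ with $\|q_N+v\|\ge1/\mu'$ for all $v\perp F_N$. Their ultraproduct $F$ has dimension at most $n$.

Take $v=(v_N)$ from (∗), and let $y_N$ be the nearest point to $v_N$ in $F_N$. Then $y=(y_N)\in F$ and $\|v-y\|\le\|v\|$. Since $v\perp F$, strict convexity gives $y=0$. Thus

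$$\|q+v\|=\lim_{\mathcal U}\|q_N+v_N-y_N\|\ge1/\mu',$$

a contradiction. So $\theta(E)\ge\mu$.

Step 2. We show that (∗) is equivalent to the failure of Opial's property.

Under (∗), choose $v_k\perp\operatorname{span}\{v_l:l<k\}$ with $\|q+v_k\|\le1/\mu$. A subsequence converges weakly to some $v$, and $v\ne0$ because $\|q+v\|<1$. As $v$ lies in the closed span of the $v_k$, we have $\liminf\|v_k-v\|\ge\liminf\|v_k\|$ along this subsequence. So Opial's property fails.

Conversely, if it fails, there are $x_k\rightharpoonup0$, $x\ne0$ and a free ultrafilter $\mathcal V$ such that $h(y)=\lim_{\mathcal V}\|x_k-y\|$ satisfies $h(x)\le h(0)$. By uniform convexity, $h$ has a unique minimizer $c$, and so $c\ne0$. Put $u_k=x_k-c$ and $q=c/\|c\|$. Uniform smoothness gives

$$\lim_{\mathcal V}\|q+tu_k\|=1-t\|c\|+o(t).$$

Fix $t>0$ and $\mu>1$ for which this limit is less than $1/\mu$.

Given a finite-dimensional $F$, let $y_k$ be the nearest point to $u_k$ in $F$, and put $y=\lim_{\mathcal V}y_k$. Then $h(c+y)\le h(c)$, so $y=0$. Hence $v=t(u_k-y_k)$ verifies (∗) for a suitable $k$. Theorem 3.1 finishes the proof. □

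### 3.2. Optimality of the sunny retraction in $L^p$

The search in Theorem 3.1 can be very long. In infinite-dimensional $L^p$ it gains nothing over the anchored iteration.

**Theorem 3.3.** *Let $1<p<\infty$ and let $E$ be a real $L^p$ space.*

(i) *For every problem and every $u\in E$, the sunny nonexpansive retraction onto $\Omega$ satisfies $\|u-Qu\|\le\Lambda_p\operatorname{dist}(u,\Omega)$. For $0<\varepsilon\le1/2$, at most $\varepsilon^{-C}$ steps of (2.3) give (2.4) with $\lambda=\Lambda_p$.*

(ii) *If $E$ is infinite-dimensional, then $\theta(E)=\Lambda_p$.*

(iii) *For $1\le\lambda<\Lambda_p$ there are $c_1,\varepsilon>0$, depending only on $p$ and $\lambda$, such that every deterministic method achieving (2.4) in $\ell_p^d$ needs at least $c_1d-1$ evaluations. This holds even for affine $A$ and unrestricted step sizes.*

*Proof.* (i) Homogenizing (2.5) gives

$$|a+b|^p\ge\Lambda_p^{-p}|a|^p+c\,a\varphi(b)\qquad(a,b\in\mathbb R).$$

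After integration,

$$\langle q,j(v)\rangle\ge0\quad\Longrightarrow\quad\|q\|\le\Lambda_p\|q+v\|. \tag{3.6}$$

The sunny retraction satisfies $\langle Qu-u,j(z-Qu)\rangle\ge0$ for $z\in\Omega$, which proves the first assertion.

For $q=J_t^G0$ we have $-q/t\in Gq$, so $\langle q,j(z-q)\rangle\ge0$ for $z\in\Omega$. Thus $\|q\|\le\Lambda_p\operatorname{dist}(0,\Omega)$ and $\operatorname{res}(q)\le\Lambda_p/t$. Take $t=2\Lambda_p/\varepsilon$ and compute $q$ within $\varepsilon/4$ by Lemma 2.1. The step $r$ can be taken to be a power of $\varepsilon$.

(ii) By (3.6), $\theta_1(E)\le\Lambda_p$. For the reverse inequality we may assume $p\ne2$. First work in $\ell_p^d$, with $q=d^{-1/p}(1,\dots,1)$ and $\dim F\le n$. With $w_\pm$ from Lemma 2.6, the polytope

$$\Big\{w\in[w_-,w_+]^d:\ \sum_iw_i=0,\ \ \langle y,w\rangle=0\text{ for }y\in F\Big\}$$

contains 0. At a vertex $w$, all but at most $n+1$ coordinates equal $w_-$ or $w_+$. Put $v=d^{-1/p}\varphi^{-1}(w)$. Then $v\perp F$, and the equality cases in (2.5) give

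$$\|q+v\|^p=\frac1d\sum_i\Psi(w_i)\le\Lambda_p^{-p}+C\,\frac{n+1}d. \tag{3.7}$$

In an infinite-dimensional $L^p$ space, use $d$ disjointly supported unit vectors in place of the standard basis. For any $F\subset E$ of dimension at most $n$, the condition $v\perp F$ is again given by at most $n$ linear equations in $w$. Letting $d\to\infty$ gives $\theta_n(E)\ge\Lambda_p$.

(iii) Fix $\lambda<\mu<\Lambda_p$ and $0<\varepsilon<(1-\lambda/\mu)/3$. Run the method on $Ax=x-q$, $B=0$, with $q$ as in (ii). Let $y_1,\dots,y_n$ be its queries, and put $F=\operatorname{span}\{y_k-q\}$. If $n+1\le c_1d$ with $c_1$ small, (3.7) gives $v\perp F$ with $\|q+v\|\le1/\mu$.

The operator

$$A'x=x-q-\frac{\langle x-q,j(v)\rangle}{\|v\|^2}\,v$$

is the identity minus a nonexpansive mapping, and it vanishes at $q+v$. Both $A$ and $A'$ give the answer $(y_k+rq)/(1+r)$ at $(y_k,r)$. So the method returns the same point $x$ for both. For $A$ we have $\operatorname{res}(x)=\|x-q\|/2$, so $\|x\|\ge1-2\varepsilon$. For $A'$ we need $\|x\|\le\lambda/\mu+\varepsilon$, a contradiction. □

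**Corollary 3.4.** *If a real uniformly convex and uniformly smooth space contains an isomorphic copy of $\ell_p$ for some $p\neq2$, then the factor 1 is not attainable in it.*

*Proof.* By Krivine's theorem [13], $\ell_p$ is finitely representable in any space isomorphic to it. Hence the ultrapower contains $L^p[0,1]$ isometrically, and this space fails Opial's property [21]. Apply Theorem 3.2. □

### 3.3. Computing all solutions in $\ell_p^d$

Let $\Delta=[-1,1]^d$. By our normalization, $\Omega\cap\Delta$ contains the solution of least norm.

**Theorem 3.5.** *Let $E$ be the real space $\ell_p^d$, where $1<p<\infty$, $p\ne2$ and $d\ge2$. Let $0<\varepsilon\le1/2$.*

(i) *There is a deterministic method which, for every problem, uses at most $(d/\varepsilon)^C$ evaluations and returns a polytope $P$ with*

$$\Omega\cap\Delta\subset P\subset\{x\in\Delta:\operatorname{res}(x)\le\varepsilon\}.$$

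*The polytope is defined by at most $(d/\varepsilon)^C$ inequalities, each involving at most two coordinates.*

(ii) *For every convex 1-Lipschitz function $f:E\to\mathbb R$, there is a deterministic method which, for every problem, uses at most $Cd^5\log^5(d/\varepsilon)$ evaluations and returns $x\in\Delta$ with*

$$\operatorname{res}(x)\le\varepsilon,\qquad f(x)\le\min_{\Omega\cap\Delta}f+\varepsilon.$$

*In particular, $f=\|\cdot\|$ gives (2.4) with $\lambda=1$.*

*Proof.* Let $\Pi$ be coordinatewise truncation onto $\Delta$. The operator $H=G+I-\Pi$ is m-accretive by Lemma 2.1. Put

$$W(s)=\{x:Hx\text{ contains a vector of norm at most }s\},$$

$$s_0=2^{1-p},\qquad \eta=\frac{\varepsilon}{16d},\qquad \mathcal L=\log\frac d\varepsilon.$$

Step 1. We bound the sets $W(s)$.

Let $z\in\Omega\cap\Delta$ and $s\le s_0$. Suppose that

$$\langle x-\Pi x,\varphi(x-z)\rangle\le s\|x-z\|^{p-1}. \tag{3.8}$$

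Put $h=\|x-\Pi x\|$. Comparing coordinates shows that the left side is at least $h^p$. Also $\|x-z\|\le h+2d$. If $h\ge2d$, we would get $h\le2^{p-1}s\le1$, which is absurd. Hence

$$\|x-z\|\le4d,\qquad h\le4d\,s^{1/p}. \tag{3.9}$$

Since $G$ is accretive, every $x\in W(s)$ satisfies (3.8). Thus $W(s_0)$ has diameter at most $8d$, and

$$\operatorname{res}(x)\le s+h\le5d\,s^{1/p}\qquad(x\in W(s),\ s\le s_0). \tag{3.10}$$

Step 2. We show that a mean of approximate solutions is near an approximate solution.

Let $0<\eta'\le1$ and $\bar p=\max\{p,2\}$. Put

$$\zeta=c_p(\eta')^{\bar p}(9d)^{1-\bar p},\qquad K_0=\eta'/\zeta\ge1.$$

We claim that if $x_1,x_2,x_3\in W(s)$ and $0<s\le s_0$, then $y=M_\nu(x_1,x_2,x_3)$ is within $\eta'$ of $W(K_0s)$.

Let $t=\zeta/s$ and $x=J_t^Hy$. We have $x_k=J_t^H(x_k+tg_k)$ for some $\|g_k\|\le s$, so

$$\|x-x_k\|\le\|y-x_k\|+\zeta.$$

Consider the triples $X=(x-x_k)_k$ and $Y=(y-x_k)_k$ in the $L^p$ norm $(\sum_k\nu_k\|X_k\|^p)^{1/p}$, omitting zero weights. The minimizing property of $y$ gives $\|Y\|\le8d$ and $\|(X+Y)/2\|\ge\|Y\|$. Moreover, $\|X\|\le R:=\|Y\|+\zeta\le9d$. By (2.1),

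$$c_p\|x-y\|^{\bar p}\le\zeta R^{\bar p-1}.$$

Hence $\|x-y\|\le\eta'$. Finally, $(y-x)/t\in Hx$ has norm at most $K_0s$. This proves the claim.

Step 3. We pass from pairs of coordinates to whole vectors.

We show that there is $\sigma\in(0,s_0]$, depending only on $p,d,\varepsilon$, with $\log(1/\sigma)\le C\mathcal L^4$ and the following property.

(P) If for each pair $U\subset\{1,\dots,d\}$ there is $x^U\in W(\sigma)$ with $|x_i^U-y_i|\le3\eta$ for $i\in U$, then $\operatorname{res}(y)\le\varepsilon$.

Put $\ell=\lceil\log_{5/4}d\rceil$. By Lemma 2.7, there is an iterated mean of depth $1\le h\le C\mathcal L^2$ which differs from the median by at most $\eta/(2\ell)$ on triples of range at most $8d$.

Apply Step 2 at each of its $h$ levels, with $\eta'=\eta/(2\ell h)$. Means are nonexpansive for the maximum norm, so the errors from successive levels add. Consequently, the median of three points of $W(s)$ is within $\eta/\ell$ of $W(Ks)$ in the maximum norm, provided that $Ks\le s_0$. Here $K=K_0^h$ and $\log K\le C\mathcal L^3$. Set

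$$\sigma=K^{-\ell}\Big(\frac{\varepsilon}{10d}\Big)^p.$$

Assume the hypothesis of (P). For $|U|\ge3$, split $U$ into three parts $U_1,U_2,U_3$ of sizes as equal as possible, and define recursively

$$x^U=\operatorname{med}\big(x^{U\setminus U_1},x^{U\setminus U_2},x^{U\setminus U_3}\big).$$

Each $i\in U$ belongs to two of the three smaller sets, so $|x_i^U-y_i|\le3\eta$. These sets have between 2 and $\frac45|U|$ elements, so the recursion has at most $\ell$ levels.

The errors again add over the levels. Thus $x^{\{1,\dots,d\}}$ is within $\eta$, in the maximum norm, of some $x\in W(K^\ell\sigma)$. Then $\|y-x\|\le4d\eta=\varepsilon/4$, and $\operatorname{res}(x)\le\varepsilon/2$ by (3.10). This proves (P).

Step 4. We test a pair of coordinates by viscosity.

We find $\gamma$ with $(\varepsilon/d)^C\le\gamma\le\eta$, depending only on $p,d,\varepsilon$, such that the following holds. Given $y\in\Delta$ and a pair $U$, at most $Cd^2\mathcal L^4$ evaluations produce one of two outcomes:

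(a) the assurance that some $x\in W(\sigma)$ satisfies $|x_i-y_i|\le2\eta$ for $i\in U$;

(b) a vector $a$ supported on $U$, with $\|a\|_1=1$, such that $\langle z-y,a\rangle\ge\gamma$ for all $z\in\Omega\cap\Delta$.

Let $T$ replace the coordinates in $U$ by those of $y$. This mapping is nonexpansive. For a large constant $C_1$ to be chosen, put

$$\alpha=\frac\sigma{11d},\qquad \delta=\Big(\frac\varepsilon d\Big)^{C_1},\qquad \beta=\frac{\alpha\delta}{2(4d)^p}.$$

By Lemma 2.1, there is a unique $x$ with

$$0\in Hx+\alpha(x-Tx)+\beta x.$$

For $z\in\Omega\cap\Delta$, the accretivity of $G$ gives

$$\langle x-\Pi x,\varphi(x-z)\rangle+\alpha\langle x-Tx,\varphi(x-z)\rangle+\beta\langle x,\varphi(x-z)\rangle\le0. \tag{3.11}$$

By the accretivity of $I-T$ and $I$, the last two terms are at least $-2d\alpha\|x-z\|^{p-1}$ and $-d\beta\|x-z\|^{p-1}$, respectively. So (3.8) holds with $s=3d\alpha$, and $\|x-z\|\le4d$ by (3.9). Hence $\|x-Tx\|\le6d$ and $\|x\|\le5d$, which gives $x\in W(\sigma)$. The first term of (3.11) is nonnegative, so also

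$$\sum_{i\in U}(x_i-y_i)\varphi(x_i-z_i)\le\delta/2.$$

The functions $\varphi$ and $\varphi^{-1}$ are Hölder continuous on $[-R,R]$, with constants polynomial in $R$. Thus there is $\xi=(\varepsilon/d)^{C_2}\le\eta$ such that $\|\tilde x-x\|\le\xi$ implies

$$\sum_{i\in U}(\tilde x_i-y_i)\varphi(\tilde x_i-z_i)\le\delta\qquad(z\in\Omega\cap\Delta). \tag{3.12}$$

To compute such a point $\tilde x$, use (2.3) with $u=0$ and the accretive 3-Lipschitz forward operator $B+(I-\Pi)+\alpha(I-T)$. We may take $r=\beta^C$. Composing (2.3) with truncation onto $[-5d,5d]^d$ gives a contraction of that cube, with constant $1-r\beta/4$ and fixed point $x$. Each of its values costs two evaluations. After rescaling the cube, Lemma 2.4 finds a point of displacement at most $\xi r\beta/4$, hence within $\xi$ of $x$, using $Cd^2\mathcal L^4$ evaluations.

If $|\tilde x_i-y_i|\le\eta$ for both $i\in U$, report (a). Otherwise put $a_i=\varphi^{-1}(\tilde x_i-y_i)$ for $i\in U$, and $a_i=0$ elsewhere. Then

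$$\langle\tilde x-y,a\rangle=\sum_{i\in U}|\tilde x_i-y_i|^{p'}\ge\eta^{p'}.$$

Let $s_1,s_2$ be the two numbers $a_i(\tilde x_i-z_i)$, $i\in U$. They are bounded by $d^C$. Since $\varphi$ is multiplicative, (3.12) reads $\varphi(s_1)+\varphi(s_2)\le\delta$. With only two terms, we can invert $\varphi$:

$$s_1\le\varphi^{-1}\big(\varphi(-s_2)+\delta\big)\le-s_2+\tfrac12\eta^{p'},$$

provided $C_1$ is large enough in terms of $p$. Therefore $\langle z-y,a\rangle\ge\eta^{p'}/2$. As $\|a\|_1\le d^C$, normalizing $a$ gives (b).

Step 5. We prove (i).

For each pair $U$, run Step 4 at all points of a grid of mesh at most $\gamma/2$ in $[-1,1]^U$, with the other coordinates zero. Let $P$ be the set of $w\in\Delta$ satisfying all the inequalities $\langle w-y,a\rangle\ge\gamma$ returned in case (b). It contains $\Omega\cap\Delta$. The numbers of evaluations and inequalities are at most $(d/\varepsilon)^C$.

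Let $w\in P$. For a pair $U$, take a grid point $y$ within $\gamma/2$ of $w$ on $U$. Outcome (b) at $y$ would exclude $w$, so (a) occurred. Since $\gamma\le\eta$, property (P) gives $\operatorname{res}(w)\le\varepsilon$.

Step 6. We prove (ii).

Start with $\Delta_0=\Delta$. At the centroid $y_k$ of $\Delta_k$, run Step 4 for every pair. If some pair gives (b), put

$$\Delta_{k+1}=\{w\in\Delta_k:\langle w-y_k,a\rangle\ge0\}.$$

Otherwise $\operatorname{res}(y_k)\le\varepsilon$ by (P). Record $y_k$ and choose $g_k\in\partial f(y_k)$. If $g_k=0$, return $y_k$. If not, put

$$\Delta_{k+1}=\{w\in\Delta_k:\langle w-y_k,g_k\rangle\le0\}.$$

Let $z$ minimize $f$ on $\Omega\cap\Delta$, and let $\Delta^*=z+\frac\gamma2(\Delta-z)$. Its points are within $\gamma$ of $z$ in the maximum norm, so no cut of the first kind removes them. By Lemma 2.5, after $Cd\mathcal L$ rounds $\Delta_k$ has smaller volume than $\Delta^*$. So some $w\in\Delta^*$ has been removed at a recorded point $y_k$, and

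$$f(y_k)\le f(w)\le f(z)+d\gamma\le f(z)+\varepsilon.$$

Return the best recorded point. The total cost is at most $Cd\mathcal L\cdot d^2\cdot d^2\mathcal L^4=Cd^5\mathcal L^5$. □

Theorems 3.3 and 3.5 place the deterministic cost of the nearest solution between two powers of $d$. They do not determine the exponent.

## 4. Examples

**Example 4.1.** In $\ell_3^2$, take $q=(4,1)$ and $v=(1,-2)$, so that $\langle q,j(v)\rangle=0$. The zeros of the operator $A'$ from Theorem 3.3(iii) form the line $2x_1+x_2=9$, and $Q0=q$. We have

$$\|Q0\|=65^{1/3}\approx4.021,\qquad \operatorname{dist}(0,\Omega)=\frac9{(1+2^{3/2})^{2/3}}\approx3.678.$$

The ratio is about $1.093$, close to $\Lambda_3\approx1.096$. For comparison, $\Lambda_4\approx1.21$, and $\Lambda_p\to2$ as $p\to1$ or $p\to\infty$.

**Example 4.2.** Let $E=\ell_2\oplus_3\ell_2$. Its ultrapower is the $\ell_3$-sum of two Hilbert spaces. It has Opial's property, as one sees by expanding the Hilbert norms along a weakly null sequence. So the factor 1 is attainable in $E$, by Theorem 3.2. On the other hand, the construction of Example 4.1 works in $E$, which contains $\ell_3^2$. Thus the method of Theorem 3.1 has a strictly better factor than the sunny retraction in this infinite-dimensional space.

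**Example 4.3.** Theorem 3.5(i) fails for $p=2$. Let $K$ be the ball of radius $1/2$ about 0 in $\ell_2^d$, let $A$ be its normal cone, and let $B=0$. Every resolvent is the projection onto $K$, and $\operatorname{res}(x)=\operatorname{dist}(x,K)$.

Suppose that a deterministic method queries fewer than $e^{d/8}$ points $y_k$. For each $k$, the unit vectors $w$ with $\langle y_k,w\rangle>\|y_k\|/2$ have normalized measure at most $e^{-d/8}$ [2, Lemma 2.2]. So some unit vector $w$ satisfies $\langle y_k,w\rangle\le\|y_k\|/2$ for all $k$.

The projections of each $y_k$ onto $K$ and onto $\operatorname{conv}(K\cup\{w\})$ then coincide. The method returns the same set for the two normal cones, and this set must contain $w$. But $w$ has residual $1/2$ for the first problem. Hence, for $\varepsilon<1/2$, at least $e^{d/8}$ evaluations are necessary.
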